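\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Simpler Intervention Design for Causal Discovery with Latents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the design of cheap interventions for learning a causal graph with $n$ observed variables and unknown latents. Addanki, Kasiviswanathan, McGregor and Musco showed that, under linear costs and with a budget of $m\ge 66\log n$ interventions, the ancestral relations can be learned at no more than twice the optimal cost. We give a short proof that needs only $m\ge 6\log n$. It rests on one explicit map, which doubles the weight of a sparse binary vector and sends distinct vectors to incomparable ones. The proof uses no estimates of binomial coefficients and no guessing. The same map gives a short analysis of the original algorithm. We also shorten the proof of their bound for the identity cost model: $O(n\tau\log n+n\log n)$ interventions recover the whole graph when each pair of nodes has at most $\tau$ $p$-colliders.
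\end{abstract}

\section{Introduction}

Two variables may be dependent because one causes the other, or because an unobserved (\emph{latent}) variable affects both. Interventions, in which an experimenter sets the values of some variables, can tell these explanations apart \citep{pearl}. Experiments are expensive, so one would like to choose them as economically as possible.

\citet{akmm} studied this problem under two measures of expense. In the \emph{linear cost model}, a variable has a price that is paid each time it is intervened on. In the \emph{identity cost model}, only the number of interventions matters. Their main result for linear costs is a $2$-approximation for learning all ancestral relations. Our main purpose is to give a simpler proof of it.

\paragraph{Results.} Throughout, $n\ge2$ is the number of observed variables and $\log$ has base $2$.

\paragraph{Linear Cost Model.} With a budget of $m$ interventions, the task is to give the variables pairwise incomparable vectors in $\{0,1\}^m$, where each $1$ is charged at the price of its variable. If the vectors only had to be distinct and nonzero, a greedy assignment would be optimal. The difficulty is to restore incomparability while losing only a factor of $2$.

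\citet[Theorem 3.3]{akmm} do this for $m\ge\gamma\log n$, with $\gamma=66$. Their algorithm guesses how many vectors of weight one the optimum uses, and reserves $\log n$ columns to record the weights of the others. Its analysis needs an inequality between binomial sums, proved by induction with entropy estimates, and a separate charging argument for weight one.

We replace all of these steps by a single map. It roughly halves each run of zeros, at the price of one extra $1$ per run, and uses the space saved to shift the vector to the right by an amount that grows with its weight. A lighter vector then starts strictly earlier than a heavier one, so neither contains the other. Every weight is exactly doubled, which gives the $2$-approximation with $\gamma=6$ (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:2approx} and uses no outside result. Since the original theorem is phrased as a guarantee for a particular algorithm, we also derive that statement from the same map (Theorem~\ref{thm:original}).

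\paragraph{Identity Cost Model.} \citet[Theorem 4.12]{akmm} also recover the entire graph with $O(n\tau\log n+n\log n)$ interventions, where $\tau$ bounds the number of $p$-colliders of a pair. We reprove this bound in Section~\ref{sec:identity}, which is independent of Section~\ref{sec:linear}. The tests and the use of random sets are theirs. The savings are that one random family replaces three, one path lemma replaces three, and the ancestral graph is not needed.

\subsection{Other Related Work}

Strongly separating set systems appear in combinatorics as completely separating systems \citep{dickson}, and their correspondence with antichains is due to \citet{spencer}. \citet{hyttinen} applied them to experiment selection and solved the case of equal prices. Linear costs were studied without latents by \citet{kdv} and \citet{lindgren}, who also hand out the lightest vectors first. \citet{amm} give bicriteria approximations when only the edges of a given graph must be separated. The do-see test for latents is due to \citet{ksb}, and \citet{elahi} give a version for arbitrary pairs. We know of no proof of the $2$-approximation other than the original one.

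The parts of our map have well-known precedents. Splitting a run length into a quotient and a remainder is the idea behind Golomb codes \citep{golomb}. Making words incomparable by recording their weight goes back to \citet{berger}, and is the purpose of the reserved columns of \citet{akmm}. Tying the size of a set to its least element is the defining feature of maximal Schreier sets (see, e.g., \citealp{chu}). Our contribution is to combine these so that recording the weight costs neither an additional column nor an additional $1$.

\section{Preliminaries}

\paragraph{Notation.} A causal graph $\GGG$ is a directed acyclic graph on observed variables $V=\{v_1,\dots,v_n\}$ and latents $L$. Each latent has no parents and exactly two children, both observed. Latents with the same children are regarded as one. The \emph{observable graph} $G$ is the subgraph induced on $V$, and $\Anc(G)$ is its transitive closure. We write $\Pa(v)$ for the observed parents of $v$. Paths may traverse edges in either direction unless they are called directed.

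The intervention $\doo(S)$ gives the variables of $S\subseteq V$ independent random values of full support. Its graph $\GGG_S$ is $\GGG$ without the edges entering $S$. Conditioning on $S=s$ gives the usual $\doo(S=s)$.

An interior node of a path is a \emph{collider} if both of its path edges point to it. A path is \emph{open} given $Z$ if no interior non-collider is in $Z$, and every collider is in $Z$ or has a descendant in $Z$. Like \citet{akmm}, we assume the Markov condition and faithfulness under every intervention. That is, $u\indep v\mid Z,\doo(S)$ holds exactly when no path between $u$ and $v$ in $\GGG_S$ is open given $Z$.

\begin{assumption}[CI-Oracle]
Once $\doo(S)$ has been performed, we can decide at no cost whether $u\indep v\mid Z,\doo(S)$, for any distinct $u,v\in V$ and any $Z\subseteq V\setminus\{u,v\}$.
\end{assumption}

\paragraph{Intervention Cost Models.} In the linear cost model, $v_i$ has price $c_i$, numbered so that $c_1\ge\dots\ge c_n\ge0$. We choose sets $S_1,\dots,S_m$, possibly empty, and pay $\sum_{j}\sum_{v_i\in S_j}c_i$. The goal is to learn $\Anc(G)$. In the identity cost model each set costs $1$, and the goal is to learn $\GGG$.

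\section{Linear Cost Model}\label{sec:linear}

Describe $S_1,\dots,S_m$ by the matrix $U\in\{0,1\}^{n\times m}$ whose row $U(i)$ marks the sets containing $v_i$. The \emph{weight} $|x|$ of a binary vector is its number of $1$s. Two vectors are \emph{incomparable} if each has a $1$ where the other has a $0$.

\begin{definition}[Strongly Separating Matrix]
A binary matrix is strongly separating if its rows are pairwise incomparable.
\end{definition}

The following known fact \citep{ksb,akmm} makes the problem combinatorial. For completeness, it is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:char}
CI-queries under $S_1,\dots,S_m$ determine $\Anc(G)$ for every causal graph on $V$ if and only if $U$ is strongly separating.
\end{lemma}

We therefore want to minimize $c_U=\sum_{i}c_i\,|U(i)|$ over strongly separating $U\in\{0,1\}^{n\times m}$. Let $c_{\OPT}$ be the minimum.

\subsection{$2$-approximation Algorithm}\label{sec:2approx}

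\paragraph{Outline.} We start from the same relaxation as \citet{akmm}. List the nonzero vectors of $\{0,1\}^m$ by nondecreasing weight, and let $x_1,\dots,x_n$ be the first $n$. The rows of a strongly separating matrix are distinct and nonzero, so its $i$th lightest row has weight at least $|x_i|$. The cheapest way to assign given rows is to give lighter rows to more expensive variables. Hence
\begin{equation}\label{eq:lower}
c_{\OPT}\ \ge\ \sum_{i=1}^n c_i\,|x_i| .
\end{equation}
It is thus enough to make the $x_i$ incomparable while doubling their weights.

\paragraph{The Doubling Map.} Write a vector $x\in\{0,1\}^m$ of weight $k\ge1$ as the word $0^{g_1}1\,0^{g_2}1\cdots0^{g_k}1$ followed by zeros. Divide each gap by two, $g_s=2q_s+r_s$ with $r_s\in\{0,1\}$, and set
\begin{equation}\label{eq:map}
\varphi(x)\ =\ 0^{2k-2}\ \bigl(0^{r_1}1\,0^{q_1}1\bigr)\cdots\bigl(0^{r_k}1\,0^{q_k}1\bigr),
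\end{equation}
padded on the right with zeros to length $m$. For example, $x=000100001000$ has gaps $3$ and $4$, and $\varphi(x)=00\,(01\,01)(1\,001)\,00$.

\begin{lemma}\label{lem:double}
On nonzero vectors of weight at most $(m+4)/8$, the map $\varphi$ takes values in $\{0,1\}^m$, doubles weights, and sends distinct vectors to incomparable vectors.
\end{lemma}
\begin{proof}
Let $|x|=k$. The word \eqref{eq:map} has $2k$ ones. The number of zeros inside its parentheses is
\begin{equation}\label{eq:length}
\sum_{s}(q_s+r_s)\ \le\ \sum_s\frac{g_s+1}{2}\ \le\ \frac m2 .
\end{equation}
So its length is at most $(2k-2)+2k+m/2\le m$.

From $\varphi(x)$ we can read off $k$, then every $r_s$ and $q_s$, and hence $x$. Thus distinct vectors of equal weight have distinct images of equal weight, and these are incomparable.

Now let $|y|>k$. The first $1$ of $\varphi(x)$ lies in one of the first $2k$ positions, where $\varphi(y)$ is zero. Conversely, $\varphi(y)$ is heavier than $\varphi(x)$, so it has a $1$ where $\varphi(x)$ is zero.
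\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{DoubleRows}$(V,m)$}
\begin{algorithmic}[1]
\State Let $x_1,\dots,x_n$ be the $n$ lightest nonzero vectors of $\{0,1\}^m$, lightest first
\State \textbf{return} the matrix $U$ with rows $U(i)=\varphi(x_i)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If $m\ge6\log n$, then \textsc{DoubleRows} returns a strongly separating matrix $U\in\{0,1\}^{n\times m}$ with $c_U\le2\,c_{\OPT}$.
\end{theorem}
\begin{proof}
Let $K=\lfloor(m+4)/8\rfloor\ge1$. Then $4K\le 8K-4\le m\le 8K+3\le12K$. Choosing one position from each of $K$ disjoint groups of four gives $4^K\ge2^{m/6}\ge n$ vectors of weight $K$. So every $x_i$ has weight at most $K$. By Lemma~\ref{lem:double}, $U$ is strongly separating and $c_U=2\sum_ic_i|x_i|$. By \eqref{eq:lower}, this is at most $2\,c_{\OPT}$.
\end{proof}

The algorithm uses only the order of the prices, and runs in time $O(nm)$ once they are sorted.

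\subsection{The Original Algorithm}\label{sec:original}

We next show that the guarantee for Algorithm \textsc{SSMatrix} of \citet{akmm} also follows from \eqref{eq:map}. Let $b=\lceil\log n\rceil$. For each integer $0\le a\le2m/3$, that algorithm builds a matrix $U_a$ whose columns form three blocks, of sizes $a$, $m-a-b$ and $b$. The $a$ most expensive variables get distinct unit vectors in the first block. The others, in order, get distinct nonzero vectors in the middle block, lightest first. A middle vector of weight $w$ is accompanied by a $1$ in column $w$ of the last block. The cheapest $U_a$ is returned.

\begin{theorem}\label{thm:original}
If $m\ge8\lceil\log n\rceil$, and in particular if $m\ge66\log n$, then \textsc{SSMatrix} returns a strongly separating matrix of cost at most $2\,c_{\OPT}$.
\end{theorem}
\begin{proof}
The middle block has at least $m/3-b>b$ columns, so it holds at least $2^b\ge n$ nonzero vectors of weight at most $b$. Hence each $U_a$ is well defined, and also $|x_i|\le b$ for all $i$. Each $U_a$ is strongly separating: the unit rows have private columns, rows with different $w$ are separated in the last block, and rows with the same $w$ are distinct and of equal weight.

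It suffices to bound the cost of $U_b$. Put $m'=m-2b$. We claim that
\begin{equation}\label{eq:count}
\binom{m'}{2k-1}\ge\binom mk\qquad\text{for }2\le k\le b .
\end{equation}
In \eqref{eq:map}, delete the prefix $0^{2k-2}$ and the piece $0^{r_2}1$, and replace $0^{r_1}1$ by $0^{r_1+2r_2}1$. The new word still determines $x$, and it has weight $2k-1$. By \eqref{eq:length}, its length is at most $(2k-1)+m/2+r_2\le m/2+2b\le m'$. This injection proves \eqref{eq:count}.

The row weights of $U_b$ are the first $n$ terms of the sequence $u_1\le u_2\le\cdots$ consisting of $b$ ones and then $\binom{m'}{w}$ copies of $w+1$ for $w=1,2,\dots$. Since $\binom{m'}2\ge b$, its first $m$ terms are $b$ ones, $m-2b$ twos and $b$ threes. The ones go to variables at least as expensive as the threes. So, with $c_i=0$ for $i>n$,
\[
\sum_{i\le m}c_iu_i\ \le\ 2\sum_{i\le m}c_i .
\]
For $m<i\le n$, let $k=|x_i|$, so that $2\le k\le b$. By \eqref{eq:count}, at least $m+\binom m2+\dots+\binom mk\ge i$ terms of the sequence are at most $2k$. Hence $u_i\le2|x_i|$. Summing over $i$ and applying \eqref{eq:lower} gives $c_{U_b}\le2\,c_{\OPT}$.
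\end{proof}

\section{Identity Cost Model}\label{sec:identity}

We now count interventions and aim to learn all of $\GGG$. The relevant parameter was introduced by \citet{akmm}.

\begin{definition}[$p$-colliders]
An observed node is a $p$-collider for $u,v\in V$ if it is a collider on some path between $u$ and $v$ in $\GGG$, and it lies in $\Pa(u)\cup\Pa(v)$ or has a descendant there. Let $P_{uv}$ be the set of these nodes. The graph is $\tau$-causal if $|P_{uv}|\le\tau$ for all $u\ne v$.
\end{definition}

\paragraph{Outline of our Approach.} The target bound leaves room for $n$ interventions, and these reveal $G$ directly. We then look, for each pair, for an intervention certifying that the pair shares no latent. One that contains the pair's $p$-colliders will do, and random sampling finds it.

\subsection{Recovering the Observable Graph}\label{sec:obs}

We use the folklore all-but-one experiments. Under $\doo(V\setminus\{v\})$, every remaining edge enters $v$. An observed node $u\neq v$ is then either a parent of $v$ or isolated. So $u$ and $v$ are dependent exactly when $u\in\Pa(v)$, and $n$ interventions determine $G$. Fix a topological order of $G$.

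\subsection{Detecting the Latents}

Let $u$ precede $v$. Call $S$ \emph{admissible} for $(u,v)$ if $\Pa(u)\subseteq S\subseteq V\setminus\{u,v\}$, and put $Z=(S\cup\Pa(v))\setminus\{u\}$. We say that an admissible $S$ \emph{clears} the pair if
\begin{align}
&u\indep v\mid Z,\doo(S) &&\text{in the case }u\notin\Pa(v),\label{eq:ci}\\
&\Pr[v\mid u,Z,\doo(S)]=\Pr[v\mid u,Z,\doo(S\cup\{u\})] &&\text{in the case }u\in\Pa(v).\label{eq:dosee}
\end{align}
Equation \eqref{eq:dosee} is the do-see test. It compares observing a value of $u$ with imposing that value. Rule 2 of the do-calculus \citep[Theorem 3.4.1]{pearl} states that \eqref{eq:dosee} holds if, once the edges leaving $u$ are deleted from $\GGG_S$, no path between $u$ and $v$ is open given $Z$.

\begin{assumption}[DT-Oracle]\label{as:dt}
Once $\doo(S)$ and $\doo(S\cup\{u\})$ have been performed, we can decide whether \eqref{eq:dosee} holds. The model is nondegenerate: \eqref{eq:dosee} fails for admissible $S$ when $u\in\Pa(v)$ and $u,v$ share a latent.
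\end{assumption}

Both parts are also needed by \citet{akmm}, where the second appears as the exclusion of pathological cases in the proof of Lemma 4.10. Appendix~\ref{app:identity} shows that it excludes only a null set of parameters.

\begin{lemma}\label{lem:clear}
Let $S$ be admissible for $(u,v)$. If $u$ and $v$ share a latent, then $S$ does not clear them. If they share no latent and $P_{uv}\subseteq S$, then $S$ clears them.
\end{lemma}
\begin{proof}
A path $u\leftarrow l\rightarrow v$ through a latent is open in $\GGG_S$. So the first claim follows from faithfulness and Assumption~\ref{as:dt}.

For the second, take a path between $u$ and $v$ in $\GGG_S$ that is open given $Z$. Suppose it has a collider $w$. No edge of $\GGG_S$ enters $S\cup L$, so $w$ and its descendants in $\GGG_S$ lie outside $S\cup L$. One of them is in $Z$, and hence in $\Pa(v)$. Then $w\in P_{uv}\subseteq S$, a contradiction.

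The path therefore has no collider, and from any interior node we can follow its arrows to an endpoint. If we start from an observed node, the last node before that endpoint is an interior node in $\Pa(u)\cup\Pa(v)$. It lies in $Z$, which is impossible on an open path. So all interior nodes are latent. Latents are never adjacent, and $u,v$ share none, so the path can only be the edge $u\to v$. If this edge is absent, \eqref{eq:ci} holds. If it is present, deleting the edges leaving $u$ removes it and opens no new path, so Rule 2 gives \eqref{eq:dosee}.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{ClearPairs}$(V,\tau)$}
\begin{algorithmic}[1]
\State Learn $G$ as in Section~\ref{sec:obs}, and set $T=\lceil16(\tau+1)\ln n\rceil$
\State Draw $B_1,\dots,B_T\subseteq V$, omitting each node from each set independently with probability $p=1/(2\tau+2)$
\State For all $u$ and $t$, intervene on $S_{u,t}=(B_t\cup\Pa(u))\setminus\{u\}$ and on $S_{u,t}\cup\{u\}$
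\State For each $u$ preceding $v$, report a latent unless some $S_{u,t}$ with $v\notin B_t$ clears $(u,v)$
\end{algorithmic}
\end{algorithm}

\paragraph{Putting it all Together.} As in the original theorem, $\tau$ is given to the algorithm.

\begin{theorem}\label{thm:identity}
With the CI- and DT-oracles, \textsc{ClearPairs} recovers a $\tau$-causal graph with probability at least $1-1/n^2$, using $O(n\tau\log n+n\log n)$ interventions.
\end{theorem}
\begin{proof}
There are at most $n+2nT$ interventions. If $u$ precedes $v$ and $v\notin B_t$, then $S_{u,t}$ is admissible. Since $u,v\notin P_{uv}$, Lemma~\ref{lem:clear} shows that the pair is classified correctly whenever some $B_t$ omits $v$ and contains $P_{uv}$. Each $B_t$ does so with probability at least $p(1-\tau p)\ge p/2$. All $T$ sets fail with probability at most $e^{-pT/2}\le n^{-4}$. A union bound over the pairs finishes the proof.
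\end{proof}

\section{Concluding Remarks}

The factor $2$ for linear costs has a simple explanation: doubling the weight of a sparse vector frees enough room to record that weight in the position of its first $1$. \textsc{DoubleRows} always pays exactly twice the bound \eqref{eq:lower}, so on easy instances, such as $n\le m$, \textsc{SSMatrix} can be cheaper. We have not revisited the separate $(1+\epsilon)$-approximation of \citet{akmm}, which restricts the prices, or their lower bound for identity costs. It would be interesting to find an equally direct argument for every budget $m$ at which a strongly separating matrix exists.

\appendix

\section{Missing Details from Section~\ref{sec:linear}}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:char}]
Suppose $U$ is strongly separating. For each ordered pair $(u,v)$, choose one of the sets, $S$, with $u\in S$ and $v\notin S$. No edge of $\GGG_S$ enters $u$, so $u$ and $v$ are dependent under $\doo(S)$ exactly when $\GGG_S$ has a directed path from $u$ to $v$. The pairs found to be dependent therefore lie in $\Anc(G)$ and include every edge of $G$. Their transitive closure is $\Anc(G)$.

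If $U$ is not strongly separating, there are $u\ne v$ such that every set containing $u$ contains $v$. Compare the graph whose only edge is $u\to v$ with the graph whose only edges are $u\leftarrow l\rightarrow v$. Under a set containing $v$, all observed variables are independent in both graphs. Any other set contains neither $u$ nor $v$, and then $\{u,v\}$ is the only dependent pair in both graphs, whatever the conditioning. The two graphs give the same answers but have different ancestral relations.
\end{proof}

\section{Missing Details from Section~\ref{sec:identity}}\label{app:identity}

The following lemma justifies Assumption~\ref{as:dt}. Its proof follows the argument of \citet{meek} for ordinary faithfulness.

\begin{lemma}
Fix $\GGG$ and finite domains of size at least two. The conditional probability tables that violate the nondegeneracy in Assumption~\ref{as:dt} form a set of Lebesgue measure zero.
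\end{lemma}
\begin{proof}
We may restrict to positive tables. Fix an edge $u\to v$ whose ends share a latent $l$, and an admissible $S$. After clearing denominators, \eqref{eq:dosee} is a system of polynomial equations in the free parameters of the tables.

These equations do not hold identically. Let $u$ and $v$ be independently corrupted copies of one nonconstant bit of $l$, ignoring their other parents. Let every other variable be uniform and ignore its parents. Then the left side of \eqref{eq:dosee} depends on the value of $u$, and the right side does not.

A nonzero polynomial vanishes only on a null set, and there are finitely many triples $(u,v,S)$.
\end{proof}

\end{document}
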